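\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}
\newcommand{\toP}{\overset{\mathcal{P}}{\rightarrow}}
\allowdisplaybreaks

\begin{document}
\title[Volatility bubbles and price bubbles]{Volatility bubbles and price bubbles in high-frequency GARCH(1,1) markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when GARCH(1,1) volatility produces a bubble in the price. The price is the exponential martingale driven by the GARCH sequence, and the innovations have all exponential moments and are unbounded above. A bubble is a loss of expected value in a high-frequency limit in which integrated variance neither diverges nor vanishes. For fixed positive $\alpha$ and $\beta$ and a vanishing initial variance, there is a bubble if and only if $\alpha+\beta>1$, so the relevant boundary is not that of strict stationarity. Above this boundary, the bubble is present under every contiguous pricing measure, and an explicit long-only strategy asymptotically dominates the stock. We then classify all convergent parameter sequences with $\beta$ bounded away from zero, allowing for leverage. If $\alpha\to0$, there is a bubble exactly when integrated variance stays random and return and volatility shocks are positively correlated in the limit; a change of pricing measure removes it. For Gaussian innovations without leverage, we describe the size of the bubble in the stationary infinite-variance regime, on the stationarity boundary, and after an explosive episode. Finally, we give a parameter-free stopping rule for the onset of the bubble regime.
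\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Financial econometrics has two ways of looking for a bubble. The established one searches the conditional mean of log prices for an explosive root; see \citet{psy}, and \citet{sw} for a version with persistent volatility. A more recent one examines the conditional variance. \citet{rww} test for integrated or mildly explosive GARCH episodes, and \citet{htw} monitor the sequence
\begin{equation}\label{garch}
y_i=\sigma_i\e_i,\qquad \sigma_{i+1}^2=\omega+\alpha y_i^2+\beta\sigma_i^2
\end{equation}
for changes in $(\alpha,\beta)$. The latter authors interpret a passage between strict stationarity and explosivity as a \emph{volatility bubble}. By \citet{nelsonb}, these regimes are separated by the sign of $\gamma=E\log(\alpha\e_1^2+\beta)$. Part of their motivation comes from the martingale theory of bubbles, in which a bubble is tied to an explosion of volatility \citep{jk}. They point out, however, that the connection between a volatility bubble and a bubble in the price is not well understood. A user who receives an alarm therefore does not know what it says about the price.

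There are three obstacles. First, the martingale theory defines a bubble as a strict local martingale \citep{ch,jps}, and a nonnegative local martingale in discrete time is never strict. Second, one can pass to the diffusion limit of \citet{nelsona} and \citet{duan97}, where the price is a strict local martingale exactly when it is positively correlated with its volatility \citep{sin,lewis,ap}. But this limit requires $\alpha$ to vanish at one particular rate, and it says nothing about the fixed parameters that are estimated and monitored. Third, a GARCH market is incomplete, so a bubble under one pricing measure may be absent under another.

We address these points in the option pricing model of \citet{duan95}, extended to innovations that have all exponential moments and are unbounded above. We let the number of observations per unit of time grow, and we define the bubble as the part of the current price that is backed only by payoffs of vanishing probability. The paper makes three contributions.

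First, we locate the boundary. Suppose that $\alpha,\beta>0$ are fixed, the initial variance vanishes, and integrated variance neither diverges nor vanishes. Then there is a bubble if and only if $\alpha+\beta>1$. In that case there is a bubble under every contiguous pricing measure, and the stock is dominated by a rule that sells when volatility crosses a fixed level and buys back when the price has halved.

Second, under the same condition on integrated variance, we classify all convergent parameter sequences with $\beta$ bounded away from zero. There are three outcomes: no bubble, a bubble that a change of pricing measure removes, and a bubble that no such change removes. Negative correlation between returns and volatility excludes bubbles whenever $\alpha\to0$, but not when $\alpha$ stays positive.

Third, we quantify and monitor the bubble. In the Gaussian case we describe its size in three regimes, and we find how long an explosive episode must last in order to affect the price. We also show that a threshold on returns signals the onset of the bubble regime before the price has moved by more than a multiple of that threshold.

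Several ideas are borrowed. The method of proving that mass is lost by showing that volatility explodes under the share measure is due to \citet{sin}. So is the observation that another pricing measure can remove such a bubble. The use of contiguity follows \citet{kk} and \citet{hs}, and the relation between dominance and martingale measures follows \citet{merton} and \citet{jl}. Under Nelson's scaling, Theorem \ref{main}(ii) is essentially a consequence of the diffusion results quoted above, and limits with nonrandom variance appear in \citet{corradi}. As far as we know, the boundary $\alpha+\beta=1$ for bubbles, the dominance result and the classification over all scalings are new.

Section \ref{model} gives the model and the definitions, Section \ref{asy} the results, and Section \ref{conc} their implications and limits. Lemmas and proofs are in Appendices \ref{lemmas} and \ref{proofs}.

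NOTATION. We write $\lfloor\cdot\rfloor$ for the integer part, $\|\cdot\|_p$ for the $L^p$ norm and $\toP$ for convergence in probability. $W$ is a standard Wiener process and $\Phi$ the standard normal distribution function. For sequences of measures, $Q_n\lhd P_n$ (contiguity) means that $P_n(B_n)\to0$ implies $Q_n(B_n)\to0$. The positive constants $c$ and $C$ do not depend on $n$ and may vary between occurrences. Limits are taken as $n\to\infty$.

\section{Model, assumptions, and definitions}\label{model}

\subsection{Model and assumptions}

The $n$th market has $n$ observations per unit of time. For a date $t>0$ we write $N=\lfloor nt\rfloor$. Starting from a nonrandom $\sigma_1^2>0$, which may depend on $n$, let
\begin{equation}\label{rec}
y_i=\sigma_i\e_i,\qquad \sigma_{i+1}^2=\omega_n+\alpha_n(y_i-\lambda_n\sigma_i)^2+\beta_n\sigma_i^2,\qquad i\ge1 .
\end{equation}
Here $\lambda_n$ is the leverage parameter of \citet{en}, and $\lambda_n=0$ gives \eqref{garch}. With $\psi(u)=\log Ee^{u\e_1}$, the discounted price and the integrated variance are
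\begin{equation}\label{price}
S_k=\exp\Big(\sum_{i=1}^k\big(y_i-\psi(\sigma_i)\big)\Big),\qquad V_k=\sum_{i=1}^k\sigma_i^2 .
\end{equation}
We take the $\e_i$ to be the coordinates of a product space with law $P$, and put $\F_k=\sigma(\e_1,\dots,\e_k)$. Then $S_k$ is a $P$-martingale with $S_0=1$. The persistence of \eqref{rec} is
\[
\phi_n=\beta_n+\alpha_n(1+\lambda_n^2).
\]

\begin{assumption}\label{a1}
(i) The $\e_i$ are independent and identically distributed, with $E\e_1=0$ and $E\e_1^2=1$; (ii) $\psi(u)<\infty$ for all real $u$; (iii) $P\{\e_1>u\}>0$ for all real $u$.
\end{assumption}

\begin{assumption}\label{a2}
(i) $\omega_n,\alpha_n,\beta_n>0$; (ii) $\alpha_n\to\alpha_\infty\in[0,\infty)$, $\beta_n\to\beta_\infty\in(0,\infty)$ and $\lambda_n\to\lambda_\infty\in\mathbb R$; (iii) the following limits exist, possibly infinite:
\[
\nu=\lim n\alpha_n^2,\qquad d=\lim\frac{\phi_n-1}{\alpha_n^2},\qquad x=\lim\frac{\sigma_1^2}{\alpha_n^2}.
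\]
\end{assumption}

\begin{assumption}\label{a3}
(i) $V_{\lfloor nt\rfloor}=O_P(1)$ for every $t$; (ii) $\liminf P\{V_{\lfloor nt_0\rfloor}>\eta_0\}>0$ for some $t_0,\eta_0>0$.
\end{assumption}

Assumption \ref{a2} imposes no rates. For positive parameters it holds along a subsequence whenever $\alpha_n$, $\lambda_n$, $\beta_n$ and $1/\beta_n$ are bounded. Assumption \ref{a3} fixes the unit of time as one over which the price moves but does not collapse. For fixed parameters with persistence below one, it holds with $\sigma_1^2=\omega_n=1/n$. We write $\phi_\infty=\lim\phi_n$ and
\[
s=\operatorname{cov}\big(\e_1,(\e_1-\lambda_\infty)^2\big)=E\e_1^3-2\lambda_\infty .
\]

\subsection{Bubbles, pricing measures and dominance}

A \emph{pricing measure} is a sequence $Q=(Q_n)$ with three properties: $Q_n$ is equivalent to $P$ on each $\F_k$; the price in the $n$th market is a $Q_n$-martingale; and $Q_n$ and $P$ are mutually contiguous on $\F_{\lfloor nt\rfloor}$ for every $t$. In particular, $P$ is a pricing measure. The size of the bubble is
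\begin{equation}\label{size}
b_Q(t)=\lim_{K\to\infty}\liminf_{n\to\infty}E_{Q_n}(S_N-K)^+ .
\end{equation}
There is a \emph{bubble under $Q$} if $b_Q(t)>0$ for some $t$. We call $Q$ \emph{bubble-free} if, for every $t$, the variables $S_N$ are uniformly integrable under $Q_n$.

If $S_N$ converges in distribution to $S(t)$ under $Q_n$, then $b_Q(t)=1-ES(t)$. So \eqref{size} is the usual martingale defect when the limit is a local martingale, although we do not require it to be one. It is also the limiting value of a call option with a very large strike, as in \citet{ch}.

At a fixed frequency, \citet{hk} call a martingale a bubble if it loses mass at one of its drawdowns. That notion does not separate GARCH regimes: Lemma \ref{lhk} shows that every Gaussian model with $\alpha>0$ satisfies it.

Our last definition involves no pricing measure. The stock is \emph{dominated} if there are a date $t$ and self-financing long-only strategies in stock and cash, with initial wealth $1$, whose wealth $G_N$ satisfies
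\[
P\{G_N\ge S_N\}\to1\qquad\text{and}\qquad\liminf P\{G_N\ge2S_N\}>0 .
\]

Dominance and the set of pricing measures are unchanged if $P$ is replaced by an equivalent, mutually contiguous sequence. This covers a risk premium. Suppose that the data follow \eqref{garch} with Gaussian innovations, and that log returns are $\vartheta_n\sigma_i-\sigma_i^2/2+y_i$ with $n\vartheta_n^2$ bounded. Shifting the innovations by $\vartheta_n$ is such a change of measure, and it gives \eqref{rec} and \eqref{price} with $\lambda_n=\vartheta_n\to0$.

\section{Asymptotics}\label{asy}

\subsection{The boundary for price bubbles}

We begin with the case that contains fixed parameters.

\begin{theorem}\label{fixed}
Let Assumptions \ref{a1}--\ref{a3} hold, with $\alpha_\infty>0$ and $\sigma_1\to0$. The following are equivalent:
\begin{itemize}
\item[(a)] $\phi_\infty>1$;
\item[(b)] there is a bubble under $P$;
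\item[(c)] there is a bubble under every pricing measure;
\item[(d)] the stock is dominated.
\end{itemize}
If $\phi_\infty\le1$, then $P$ is bubble-free, and every limit law of $S_N$ is lognormal (possibly degenerate) with mean one.
\end{theorem}

For \eqref{garch}, condition (a) reads $\alpha+\beta>1$, and the integrated model is on the bubble-free side.

Two facts drive the theorem. When persistence exceeds one, variance cannot accumulate through small returns alone, so a price that moves at all must sometimes have volatility of order one. Once volatility exceeds a fixed level $R$, it at least doubles at every step until the price has halved. An investor who sells at level $R$ and waits therefore ends up with at least two shares for each share sold.

\subsection{General parameter sequences}

The classification depends on the condition
\begin{equation}\label{C}
\nu>0,\quad d>-\infty,\quad\text{and at least one of}\quad \nu<\infty,\quad d>0,\quad x>0 .
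\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold.

(i) Condition \eqref{C} fails if and only if, for every $t$, there are constants $\bar V_n$ with $V_N-\bar V_n\toP0$.

(ii) There is a bubble under $P$ if \eqref{C} holds and either $\alpha_\infty>0$ or $s>0$. In all other cases $P$ is bubble-free.

(iii) If \eqref{C} holds and $\alpha_\infty>0$, then the stock is dominated and there is a bubble under every pricing measure. In all other cases the stock is not dominated, and a bubble-free pricing measure exists.
\end{theorem}

Thus, when $\alpha_\infty>0$ or $s>0$, integrated variance cannot be random in the limit unless the price has a bubble.

Nelson's scaling is the case $0<\nu<\infty$ with $d$ finite. There the value of $d$ is irrelevant, so that sequences of explosive models can be bubble-free. When $\nu=\infty$ and $x=0$, condition \eqref{C} reduces to $d>0$, and persistence one is again the boundary. For the model \eqref{garch}, $s$ is the skewness of the innovations.

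\subsection{The size of the bubble}

The Lyapunov exponent $\gamma$ determines how the mass is lost. Let $\varsigma^2=\operatorname{var}\log(\alpha\e_1^2+\beta)$.

\begin{theorem}\label{thsize}
Let the $\e_i$ be independent standard normal variables, let $\lambda_n=0$ and $\sigma_1^2=\omega_n$, and fix $\alpha,\beta>0$.

(i) Suppose that $\gamma<0$ and $\alpha+\beta>1$. Let $\kappa\in(0,1)$ solve $E(\alpha\e_1^2+\beta)^\kappa=1$, and take $\omega_n=n^{-1/\kappa}$. Then Assumption \ref{a3} holds, and the finite dimensional distributions of $\log S_{\lfloor nt\rfloor}$ converge to those of a process with stationary independent increments. For a constant $\varrho=\varrho(\alpha,\beta)\in(0,\infty)$,
\[
b_P(t)=1-e^{-\varrho t}.
\]

(ii) Suppose that $\gamma=0$, and take $\omega_n=e^{-\sqrt n}$. Then
\[
b_P(t)=P\Big\{\varsigma\sup_{0\le u\le t}|W(u)|>1\Big\}.
\]

(iii) Suppose that $\gamma>0$, and take $\omega_n=1/n$. Let the recursion use $(\alpha,\beta)$ for $k^*<i\le k^*+L$, and otherwise fixed positive $(\alpha_0,\beta_0)$ with $\alpha_0+\beta_0<1$. Assume that $k^*=\lfloor nt^*\rfloor$, $L\to\infty$, $L=o(n)$ and
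\[
\frac{\gamma L-\log n}{\varsigma\sqrt L}\to z\in[-\infty,\infty].
\]
Then $b_P(t)=\Phi(z)$ for every $t>t^*$.
\end{theorem}

Part (i) is a price bubble with strictly stationary volatility. Part (iii) with $z=-\infty$ is a volatility bubble with no price bubble: an explosive episode has to last about $(\log n)/\gamma$ periods to matter. In part (ii), and in part (iii) with $z>-\infty$, Assumption \ref{a3}(i) fails, and $b_P(t)$ is the limiting probability that the price has collapsed to zero.

\subsection{Real-time detection}

The first of the two facts behind Theorem \ref{fixed} suggests the stopping time
\[
\tau(\eta)=\min\{i\ge1:\ |\log(S_i/S_{i-1})|\ge\eta\},
\]
which needs neither parameter estimates nor a training sample. Let \eqref{rec} have parameters $(\omega_{0,n},\alpha_0,\beta_0,\lambda_0)$ for $i\le k^*$ and $(\omega_{A,n},\alpha_A,\beta_A,\lambda_A)$ for $i>k^*$. Only the intercepts depend on $n$, and all parameters other than $\lambda_0,\lambda_A$ are positive. The two persistences are $\phi_0$ and $\phi_A$.

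\begin{theorem}\label{mon}
Let Assumption \ref{a1} hold, and let the model without the change satisfy Assumption \ref{a3}(i). Suppose that $\phi_0\le1<\phi_A$, $\sigma_1\to0$, $\omega_{A,n}\to0$ and $k^*=O(n)$. Then, for every $\eta>0$, $\tau(\eta)$ is almost surely finite and $P\{\tau(\eta)\le k^*\}\to0$. Moreover,
\[
\lim_{K\to\infty}\ \sup_{0<\eta\le1}\ \limsup_{n\to\infty}P\Big\{\max_{k^*\le i\le\tau(\eta)}|\log(S_i/S_{k^*})|>K\eta\Big\}=0 .
\]
\end{theorem}

The delay is measured in price and not in time. The bound holds whether the new regime is stationary, critical or explosive.

\section{Conclusions and discussion}\label{conc}

In the model \eqref{price}, explosive volatility is neither necessary nor sufficient for a price bubble. With fixed parameters, the quantity to monitor is the persistence. The distinction can matter in applications. For the stock GENE, \citet{htw} report a change from a nonstationary regime to a strictly stationary one with $\hat\alpha=0.488$ and $\hat\beta=0.528$. At these point estimates the persistence still exceeds one, so the return to stationarity does not leave the bubble region.

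The results have limits. They concern the compensated log price \eqref{price}, and the dominance argument uses the fact that $\psi(\sigma)/\sigma\to\infty$. We make no claim for other specifications of the mean, such as log returns with mean zero, or for Student's $t$ innovations, for which $\psi$ is infinite. Like every martingale defect, the bubble depends on the model at extreme volatility: the level $R$ in our proof is far above observed daily values. The constant $\varrho$ is not explicit, and we have not studied finite sample accuracy.

\appendix

\section{Technical lemmas}\label{lemmas}

Assumptions \ref{a1} and \ref{a2} hold throughout. We drop the index $n$ from the parameters, and inequalities are meant for large $n$. Put
\[
\zeta_i=(\e_i-\lambda)^2-1-\lambda^2,\qquad A_i=\phi+\alpha\zeta_i\ge\beta,\qquad \Pi_k=A_1\cdots A_k,
\]
with empty products equal to one. Then $v_n=E\zeta_1^2$ tends to a limit $v>0$, and $s_n=E\e_1\zeta_1\to s$. Both $\sigma_k$ and $V_k$ are $\F_{k-1}$-measurable. Since $\sigma_{i+1}^2=\omega+A_i\sigma_i^2$,
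\begin{align}
\sigma_i^2&=\sigma_1^2\Pi_{i-1}+\omega Y_i,\qquad Y_i=\sum_{j=2}^iA_j\cdots A_{i-1},\label{sol}\\
\sigma_{k+1}^2&=\sigma_1^2+k\omega+(\phi-1)V_k+\alpha\sum_{i=1}^k\sigma_i^2\zeta_i .\label{id}
\end{align}
If $U$ is a nonnegative linear combination of products of at most $m$ distinct $A_i$, then Minkowski's inequality gives
\begin{equation}\label{mink}
\|U\|_2\le(1+v_n\alpha^2/\phi^2)^{m/2}EU .
\end{equation}
For a martingale $M$ with $M_0=0$ and predictable variation $\langle M\rangle$, and a stopping time $T$, stopping and Kolmogorov's inequality give
\begin{equation}\label{kol}
P\Big\{\max_{k\le T}|M_k|>a,\ \langle M\rangle_T\le b\Big\}\le b/a^2 .
\end{equation}

A \emph{tilt} is a measurable function $q(\sigma,e)>0$ with $Eq(\sigma,\e_1)=1$ such that, for every $K$,
\[
E(q-1)^2+E\big[(q-1)^2/q\big]\le C_K\sigma^2\qquad\text{for }\sigma^2\le K,
\]
where $q=q(\sigma,\e_1)$. Let $P^q$ have density $\Lambda_k=\prod_{i\le k}q(\sigma_i,\e_i)$ on $\F_k$. Under $P^q$, the sequence $\sigma_i$ is a Markov chain. The function $q^*(\sigma,e)=\exp(\sigma e-\psi(\sigma))$ is a tilt, because $\psi(u)=O(u^2)$ on compact sets. It defines the share measure $P^*$, whose density is $S_k$. Finally,
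\[
T_K=\max\{0\le k\le N:\ V_k\le K\}
\]
is a stopping time, and $\{T_K=N\}=\{V_N\le K\}$.

The first lemma is an elementary case of the contiguity criteria in \citet[Chapter V]{js}.

\begin{lemma}\label{lcont}
If $q$ is a tilt and $B\in\F_{T_K}$, then $P^q(B)\le CP(B)^{1/2}$ and $P(B)\le CP^q(B)^{1/2}$, where $C$ depends only on $q$ and $K$. On $\F_N$, we have $P\lhd P^q$ if $V_N$ is tight under $P$, and $P^q\lhd P$ if $V_N$ is tight under $P^q$.
\end{lemma}

\begin{proof}
For $r\in\{2,-1\}$ and $\sigma^2\le K$ we have $Eq^r\le1+C_K\sigma^2$. Hence $\Lambda_k^r\exp(-C_KV_k)$, stopped at $T_K$, is a $P$-supermartingale, and $E\Lambda_{T_K}^r\le\exp(C_KK)$. Apply the Cauchy--Schwarz inequality to $P^q(B)=E[\Lambda_{T_K}1_B]$ and to $P(B)=E[\Lambda_{T_K}^{1/2}1_B\Lambda_{T_K}^{-1/2}]$. The last claim follows because $B\cap\{V_N\le K\}\in\F_{T_K}$ for $B\in\F_N$.
\end{proof}

\begin{lemma}\label{lhalf}
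If $\alpha_\infty>0$, there are constants $R,M>0$ with the following pathwise property. If $\sigma_j\ge R$ and $S_i>S_{j-1}/2$ for $j\le i\le k$, then $\e_i>M$ and $\sigma_{i+1}\ge2\sigma_i$ for $j\le i\le k$.
\end{lemma}

\begin{proof}
Choose constants $B\ge2/\sqrt\alpha$ and $M\ge\max(2B,2|\lambda|)$. By Assumption \ref{a1}(iii), $\psi(\sigma)/\sigma\to\infty$ as $\sigma\to\infty$. Choose $R\ge(\log2)/B$ such that $\psi(\sigma)\ge(M+B)\sigma$ for $\sigma\ge R$.

Let $D_i=\log(2S_i/S_{j-1})$. We show by induction that $\sigma_i\ge R$ and $D_{i-1}\le B\sigma_i$. This holds for $i=j$. If it holds for some $i\le k$, then
\[
0<D_i=D_{i-1}+\sigma_i\e_i-\psi(\sigma_i)\le\sigma_i(\e_i-M).
\]
So $\e_i>M$, and therefore $\e_i-\lambda\ge\e_i/2$. It follows that
\[
\sigma_{i+1}\ge\sqrt\alpha\,\sigma_i(\e_i-\lambda)\ge\sigma_i\e_i/B\ge2\sigma_i
\]
and $D_i\le\sigma_i\e_i\le B\sigma_{i+1}$.
\end{proof}

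\begin{lemma}\label{lhit}
Suppose that $\phi-1\ge d_0\alpha^2$ with $d_0>0$. For $\ell>\sigma_1^2$, let $T=\min\{k:\sigma_{k+1}^2\ge\ell\}$. Then $T$ is almost surely finite, $EV_T\le C\ell/\alpha^2$ and $E\sigma_{T+1}^2\le\omega+C\ell$. The constant $C$ does not depend on $\ell$, $\omega$ or $\sigma_1$.
\end{lemma}

\begin{proof}
Let $T'=\min(T,m)$ with $m\ge1$. Since $\sigma_i^2<\ell$ for $i\le T'$,
\[
E\sigma_{T'+1}^2-\omega\le\phi\ell+\alpha E\Big(\sum_{i\le T'}\sigma_i^4\zeta_i^2\Big)^{1/2}\le\phi\ell+\alpha(v_n\ell\,EV_{T'})^{1/2}.
\]
By \eqref{id} and optional stopping, the left side is at least $d_0\alpha^2EV_{T'}$. Thus $u=\alpha^2EV_{T'}/\ell$ satisfies $d_0u\le\phi+(v_nu)^{1/2}$, so $u\le C$. Let $m\to\infty$, and use $V_k\ge(k-1)\omega$ and Fatou's lemma.
\end{proof}

\begin{lemma}\label{lbound}
Let Assumption \ref{a3}(i) hold, with $\nu>0$ and $d$ finite. Then $\sigma_1^2=O(\alpha^2)$ and $n\omega=O(\alpha^2)$. If $\nu=\infty$ and $d=0$, then $n\omega=o(\alpha^2)$.
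\end{lemma}

\begin{proof}
Fix $H\ge2\sup_n\alpha^2$ and let $m=\lceil H/\alpha^2\rceil$. Then $m=O(n)$ and $m-1\ge H/(2\alpha^2)$. We have $\phi^k\ge c_H>0$ for $k\le m$, and we may take $c_H=1/2$ if $d=0$. By \eqref{sol},
\[
EV_m\ge c_H\big(m\sigma_1^2+\omega m(m-1)/2\big).
\]
By \eqref{mink}, $\|V_m\|_2\le C_HEV_m$. The Paley--Zygmund inequality and tightness give $EV_m=O(1)$. Hence $\sigma_1^2=O(\alpha^2)$ and $\omega=O(\alpha^4)$, which suffices when $\nu<\infty$.

If $\nu=\infty$, then $n/m\to\infty$. Restart the recursion from zero every $m$ steps. This bounds $V_n$ below by a sum of $\lfloor n/m\rfloor$ independent copies of a variable $U$ with $EU\ge c_H\omega m(m-1)/2$ and $\|U\|_2\le C_HEU$. By Chebyshev's inequality, $V_n\ge c_HHn\omega/(8\alpha^2)$ with probability tending to one. Choose $K_0$ with $P\{V_n\le K_0\}\ge1/2$. Then $\limsup n\omega/\alpha^2\le8K_0/(c_HH)$. When $d=0$, let $H\to\infty$.
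\end{proof}

\begin{lemma}\label{ldet}
Let Assumption \ref{a3}(i) hold and let \eqref{C} fail. Then, for every $t$, there are bounded constants $\bar V_n$ with $V_N-\bar V_n\toP0$. If $\nu=\infty$, $-\infty<d\le0$ and $x=0$, then also
\begin{equation}\label{maxsmall}
\max_{i\le N}\sigma_i^2=o_P(\alpha^2).
\end{equation}
\end{lemma}

\begin{proof}
Boundedness of $\bar V_n$ follows from tightness. In the first two cases below we show that $\operatorname{var}V_N=o((EV_N)^2)$. This suffices, since tightness then bounds $EV_N$.

\emph{Case 1: $\nu=0$.} Apply \eqref{mink} with $m=N$.

\emph{Case 2: $\nu>0$ and $d=-\infty$.} Let $\delta=1-\phi\in(0,1)$. Then $\alpha^2/\delta\to0$ and $N\delta\to\infty$, so $EV_N\ge(\sigma_1^2+N\omega)/(2\delta)$. Also $\|A_1\|_2\le1-\delta/2$, so that $\|\sigma_i^2\|_2\le\sigma_1^2(1-\delta/2)^{i-1}+2\omega/\delta$. From
\[
V_N-EV_N=\alpha\sum_{i<N}\sigma_i^2\zeta_i(1+\phi+\dots+\phi^{N-i-1})
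\]
we obtain
\[
\operatorname{var}V_N\le\frac{C\alpha^2}{\delta^2}\Big(\frac{\sigma_1^4}{\delta}+\frac{N\omega^2}{\delta^2}\Big)\le\frac{C\alpha^2}{\delta}(EV_N)^2 .
\]

\emph{Case 3: $\nu=\infty$, $-\infty<d\le0$ and $x=0$.} We first prove \eqref{maxsmall}. Suppose that $d=0$. Let $T$ be the smaller of $T_K$ and the first $k\ge0$ with $\sigma_{k+1}^2\ge\eta\alpha^2$. By \eqref{id} and Lemma \ref{lbound},
\[
E\sigma_{T+1}^2\le\sigma_1^2+N\omega+|\phi-1|K=o(\alpha^2).
\]
Hence $P\{\max_{i\le N}\sigma_i^2\ge\eta\alpha^2,\ V_N\le K\}\to0$ for all $\eta$ and $K$, which gives \eqref{maxsmall}.

Suppose that $d<0$. Since $\Pi_k$ is a nonnegative supermartingale, the first term in \eqref{sol} is $o_P(\alpha^2)$ uniformly in $i$. H\"older's inequality gives $EA_1^p\le\phi^p(1+v_n\alpha^2/\phi^2)^{p-1}$ for $1<p<2$. So, for $p$ close to one, $\|A_1\|_p\le1-c\alpha^2$ and $\|Y_i\|_p\le C/\alpha^2$. The sequence $\phi^{-i}Y_i$ is a submartingale. By Doob's inequality, the maximum of $Y_i$ over $\lceil\alpha^{-2}\rceil$ consecutive indices also has $L^p$ norm at most $C/\alpha^2$. Summing over such blocks and using Lemma \ref{lbound},
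\[
E\max_{i\le N}(\omega Y_i/\alpha^2)^p\le Cn\alpha^2(\omega/\alpha^4)^p\le C(n\alpha^2)^{1-p}\to0 .
\]
This proves \eqref{maxsmall}.

We can therefore choose $\ell=o(\alpha^2)$ such that $V_N$ equals $\tilde V=\sum_{i\le N}\min(\sigma_i^2,\ell)$ with probability tending to one. The variable
\[
\frac{A_1^{1/2}-\beta^{1/2}}{\alpha}=\frac{(\e_1-\lambda)^2}{A_1^{1/2}+\beta^{1/2}}
\]
has a nondegenerate limit in $L^2$, so $\operatorname{var}A_1^{1/2}\ge c\alpha^2$. Since $d\le0$, this yields $EA_1^{1/2}\le1-c\alpha^2$.

Let $h_k(u)$ be the expectation of $\sum_{i=k}^N\min(\sigma_i^2,\ell)$ when the recursion starts from $\sigma_k^2=u$. It is concave and nondecreasing in $u$, and
\[
h_k(u)-h_k(0)\le\sum_{j\ge0}E(u\ell\,\Pi_j)^{1/2}\le C(u\ell)^{1/2}\alpha^{-2}.
\]
By concavity, its Lipschitz constant on $[\beta u,\infty)$ is at most $C(\ell/u)^{1/2}\alpha^{-2}$. The $k$th increment of the martingale $E(\tilde V\mid\F_k)$ thus has conditional variance
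\[
\operatorname{var}\big(h_{k+1}(\omega+A_k\sigma_k^2)\mid\F_{k-1}\big)\le\frac{C\ell}{\sigma_k^2\alpha^4}\,\alpha^2\sigma_k^4=\frac{C\ell}{\alpha^2}\sigma_k^2 .
\]
These variances add up to at most $C\ell V_N/\alpha^2\toP0$. By \eqref{kol}, $\tilde V-E\tilde V\toP0$.
\end{proof}

\begin{lemma}\label{lreach}
Let Assumption \ref{a3} and \eqref{C} hold. Then $d$ is finite, and $d<v/2$ if $\alpha_\infty=0$ and $\nu=\infty$. Moreover, there is a date $t_1$ such that, for every $Z>0$,
\[
\liminf P\Big\{\max_{i\le nt_1}\sigma_i\ge Z\alpha\Big\}>0\qquad\text{and}\qquad\liminf P\{V_{\lfloor nt_1\rfloor}>Z\}>0 .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the first $i$ with $\sigma_i^2\ge\eta\alpha^2$. We claim that $p_0=\liminf P\{\theta\le nt_0\}>0$ for small $\eta>0$. If $x>0$, then $\theta=1$. If $\nu<\infty$, the claim follows from Assumption \ref{a3}(ii) and $V_N\le N\max_{i\le N}\sigma_i^2$. If $d>0$, it follows from the same assumption and Lemma \ref{lhit}, which gives $P\{V_{\lfloor nt_0\rfloor}>\eta_0,\ \theta>nt_0\}\le C\eta/\eta_0$.

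Put $t_1=t_0+1+2/\nu$. We have $\sigma_{\theta+k}^2\ge\eta\alpha^2A_\theta\cdots A_{\theta+k-1}$, and these factors are independent of $\F_{\theta-1}$. If $\alpha_\infty>0$, then $d$ is finite, and the two conclusions follow from $k=1$ because $\e_1$ is unbounded.

Let $\alpha_\infty=0$. For finite $d$, Taylor's formula gives $E\log A_1=(d-v/2+o(1))\alpha^2$, $\operatorname{var}\log A_1=(v+o(1))\alpha^2$ and $E|\log A_1|^3=O(\alpha^3)$. So $\log\Pi_{\lfloor u/\alpha^2\rfloor}$ converges weakly to $(d-v/2)u+\sqrt v\,W(u)$. For fixed $H$, the sum $\alpha^2\sum_{k<H/\alpha^2}\Pi_k$ then converges in distribution to
\[
J(H,d)=\int_0^H\exp\big((d-v/2)u+\sqrt v\,W(u)\big)\,du .
\]
Consequently,
\begin{equation}\label{lower}
\liminf P\{V_{\lfloor nt_1\rfloor}>K\}\ge p_0P\{\eta J(H,d)>K\}
\end{equation}
for $H=1$, and for every $H$ if $\nu=\infty$.

If $d=\infty$, lowering $\beta$ shows that \eqref{lower} holds with any finite $d'$ in place of $d$. Since $J(1,d')\to\infty$ as $d'\to\infty$, this contradicts tightness. If $\nu=\infty$ and $d\ge v/2$, then $J(H,d)\to\infty$ almost surely as $H\to\infty$, which gives the same contradiction. The remaining claims hold because $W(1)$ and $J(1,d)$ are unbounded above.
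\end{proof}

\begin{lemma}\label{lign}
Let $\alpha_\infty=0$, $s>0$ and $d$ be finite. There are $H,Z>0$ such that, with $m=\lfloor H/\alpha^2\rfloor$, the following holds for every $K$ and all large $n$: from any initial value $\sigma_1\ge Z\alpha$, we have $P^*\{V_m>K\}\ge1/2$.
\end{lemma}

\begin{proof}
Write $E^*_\sigma$ for expectation with weight $q^*(\sigma,\e_1)$. For $\sigma^2\le K$, Taylor's formula gives
\begin{equation}\label{drift}
|E_\sigma^*\zeta_1-s_n\sigma|\le C_K\sigma^2,\qquad E_\sigma^*\zeta_1^2\le v+1+C_K\sigma^2 .
\end{equation}
Here $\beta\to1$, so $A_1\ge1/2$. Hence $\log A_1\ge(A_1-1)-(A_1-1)^2$ and $|\log A_1|\le2|A_1-1|$. For a constant $c_1$ that does not depend on $K$,
\[
E_\sigma^*\log A_1\ge\tfrac12s\alpha\sigma-c_1\alpha^2-C_K\alpha\sigma^2,\qquad E_\sigma^*(\log A_1)^2\le c_1\alpha^2+C_K\alpha\sigma^2 .
\]
Take $H=1/(4c_1)$, $Z>4e/(sH)$, and $n$ so large that $C_K\alpha K\le1/4$. Stop the martingale part of $\log\Pi_k$ at $\max\{k\le m:V_k\le K\}$. Its variance under $P^*$ is at most $1/2$, so it stays in $[-1,1]$ on an event $B$ with $P^*(B)\ge1/2$.

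Suppose that $B$ occurs and $V_m\le K$. With $I_k=\alpha\sum_{i\le k}\sigma_i$, the inequality $\sigma_{k+1}^2\ge\sigma_1^2\Pi_k$ gives
\[
I_{k+1}-I_k=\alpha\sigma_{k+1}\ge Z\alpha^2e^{-1}e^{sI_k/4},\qquad0\le k<m .
\]
Also $I_{k+1}-I_k\le\alpha\sqrt K$. Therefore
\[
\frac4s=\int_0^\infty e^{-su/4}du\ge\sum_{k<m}(I_{k+1}-I_k)e^{-sI_{k+1}/4}\ge mZ\alpha^2e^{-1}e^{-s\alpha\sqrt K/4}.
\]
The right side tends to $HZ/e>4/s$. So $B\subset\{V_m>K\}$ for large $n$.
\end{proof}

\begin{lemma}\label{lnoexp}
Let Assumption \ref{a3} and \eqref{C} hold, with $\alpha_\infty=0$. Let $q$ be a tilt such that, for every $Z$,
\begin{equation}\label{neg}
\limsup_{n\to\infty}\ \sup_{\sigma\le Z\alpha}\ \alpha^{-1}E[q(\sigma,\e_1)\zeta_1]\le0 .
\end{equation}
Then $V_N$ is tight under $P^q$ for every $t$.
\end{lemma}

\begin{proof}
Put $X_i=\sigma_i^2/\alpha^2$ and $w=\omega/\alpha^4$, so that $X_{i+1}=w\alpha^2+A_iX_i$. By Lemmas \ref{lreach} and \ref{lbound}, $d$ is finite, $X_1=O(1)$ and $w=O(1/(n\alpha^2))$.

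Uniformly in $\sigma\le Z\alpha$, the Cauchy--Schwarz inequality gives $Eq\zeta_1=O(\alpha)$, $Eq\zeta_1^2\to v$ and $Eq|\zeta_1|^3=O(1)$. For $0<p\le1$, Taylor's formula and \eqref{neg} then give, with the same uniformity,
\begin{equation}\label{pm}
E[qA_1^p]\le1+p\alpha^2\big(d-(1-p)v/2+o(1)\big).
\end{equation}

\emph{Case 1: $\nu<\infty$.} Take $p=1$ and $c_2=|d|+1$. The sequence $(1+c_2\alpha^2)^{-i}(X_i+w/c_2)$, stopped when $X_i$ first exceeds $Z^2$, is a $P^q$-supermartingale. Hence $\limsup P^q\{\max_{i\le N}X_i>Z^2\}\le C/Z^2$, with $C$ independent of $Z$. Outside this event, $V_N\le N\alpha^2Z^2\le CZ^2$.

\emph{Case 2: $\nu=\infty$.} Now $w\to0$ and $d<v/2$. Fix $p\in(0,1)$ with $d<(1-p)v/2$. A subscript $X$ indicates the initial value $X_1=X$. We establish three facts.

(a) \emph{For each $L\ge1$, the variance accumulated before the first $i$ with $X_i\le1$ is tight under $P^q_X$, uniformly in $X\le L$.} For $1<X_i\le Z^2$ we have $X_{i+1}^p\le X_i^p(A_i^p+Cw\alpha^2)$. By \eqref{pm},
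\[
E^q(X_{i+1}^p\mid\F_{i-1})\le X_i^p-c\alpha^2,
\]
with $c$ independent of $Z$. Let $Z^2\ge L$. The chain leaves $(1,Z^2]$ upwards with probability at most $L^pZ^{-2p}$. The expected number of steps before it leaves is at most $L^p/(c\alpha^2)$, and each step adds at most $Z^2\alpha^2$ to the variance. So the variance in question exceeds $K'$ with probability at most $L^pZ^{-2p}+Z^2L^p/(cK')$. Choose first $Z$ and then $K'$ large.

(b) \emph{There are $K\ge1$ and $\pi>0$ such that $P^q_X\{V_N\le K\}\ge\pi$ for all $X\le1$.} By \eqref{sol}, starting from $X\le1$ increases the original $V_N$ by at most $\alpha^2\sum_{k\ge0}\Pi_k$. By \eqref{pm} with $q=1$, the sequence $\Pi_k^p(1-c\alpha^2)^{-k}$ is a $P$-supermartingale. Its supremum is therefore $O_P(1)$, and so is $\alpha^2\sum_k\Pi_k$. Thus $P_X\{V_N\le K\}\ge1/2$ for some $K$, and Lemma \ref{lcont} applies.

(c) \emph{For this $K$, $X_{T_K+1}$ is tight under $P_X^q$, uniformly in $X\le1$.} By \eqref{id}, $E_XX_{T_K+1}\le1+N\omega/\alpha^2+(|d|+1)K=O(1)$. This variable is $\F_{T_K}$-measurable, so Lemma \ref{lcont} applies again.

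Wait until $X_i\le1$, and then divide the path into cycles. A cycle starts from a state $X\le1$ and first makes $T_K\ge1$ steps, with $T_K$ computed from its own starting point. If $T_K=N$, it is the final cycle. Otherwise it continues until the state is again at most $1$. By (b) and the strong Markov property, there are more than $j$ cycles with probability at most $(1-\pi)^j$. By (a) and (c), the initial wait and each cycle contribute a uniformly tight amount of variance. The total bounds $V_N$.
\end{proof}

\begin{lemma}\label{lhk}
Consider a single model with standard normal innovations and $\alpha>0$, and let $\theta=\min\{i:S_i<S_{i-1}\}$. Then $\theta<\infty$ almost surely and $ES_\theta<1$.
\end{lemma}

\begin{proof}
Under $P$, each return is negative with conditional probability at least $1/2$. So $\theta<\infty$, and $ES_\theta=P^*\{\theta<\infty\}$. Under $P^*$, the variables $\xi_i=\e_i-\sigma_i$ are independent and standard normal. Let $R'=4\max(|\lambda|,\alpha^{-1/2})$. If $\sigma_i\ge R'$ and $\xi_i>-\sigma_i/4$, then $S_i>S_{i-1}$ and $\sigma_{i+1}\ge\sqrt\alpha\,\sigma_i^2/2\ge2\sigma_i$. With positive probability, $\xi_1$ is so large that $S_1>1$ and $\sigma_2\ge R'$, and also $\xi_i>-2^{i-4}R'$ for all $i\ge2$. On this event $\theta=\infty$.
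\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Lemmas \ref{ldet} and \ref{lreach} and tightness.

We shall use the following criterion. Let $Q$ be a pricing measure, and let $Q_n^*$ have density $S_k$ with respect to $Q_n$ on $\F_k$. If $Q_n^*\lhd Q_n$ on $\F_N$ for every $t$, then $Q$ is bubble-free. Indeed, $Q_n\{S_N>K_n\}\le1/K_n$, so $E_{Q_n}[S_N;S_N>K_n]=Q_n^*\{S_N>K_n\}\to0$ whenever $K_n\to\infty$.

\emph{Step 1: dominance implies a bubble under every pricing measure.} A long-only wealth process is a $Q_n$-martingale, so $E_{Q_n}G_N=1$. For $K\ge1$,
\[
G_N\ge\min(S_N,K)1\{G_N\ge S_N\}+\min(S_N,1)1\{G_N\ge2S_N\}.
\]
Since $E_{Q_n}(S_N-K)^+=1-E_{Q_n}\min(S_N,K)$, we get, for $0<\eta<1$,
\[
E_{Q_n}(S_N-K)^+\ge\eta\,Q_n\{G_N\ge2S_N,\ S_N\ge\eta\}-KQ_n\{G_N<S_N\}.
\]
The last probability tends to zero, because $Q_n\lhd P$. Next, $P^*\{S_N<\eta\}\le\eta$ and $P\lhd P^*$ by Lemma \ref{lcont}, so $1/S_N=O_P(1)$. For small $\eta$, the first event therefore has $P$-probability bounded away from zero. As $P\lhd Q_n$, the same holds under $Q_n$. Hence $b_Q(t)>0$.

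\emph{Step 2: \eqref{C} fails.} By Lemma \ref{ldet}, $P\{V_N>K\}\to0$ for some $K$. This event belongs to $\F_{T_K}$, so Lemma \ref{lcont} gives $P^*\{V_N>K\}\to0$ and then $P^*\lhd P$. Thus $P$ is bubble-free.

\emph{Step 3: \eqref{C} holds and $\alpha_\infty>0$.} Take $R$ and $M$ from Lemma \ref{lhalf}, and let $\theta$ be the first $i$ with $\sigma_i\ge R$. By Lemma \ref{lreach}, $\liminf P\{\theta\le nt_1\}>0$.

Start with one share. If $\theta\le nt_1$, sell it at time $\theta-1$, when $\sigma_\theta$ is known. Invest the proceeds in the stock at the first $i\ge\theta$ with $S_i\le S_{\theta-1}/2$. By Lemma \ref{lhalf}, the probability that a sale occurs and is not followed by a purchase within $n$ steps is at most $P\{\e_1>M\}^n\to0$. Outside this event, at date $t_1+1$ the investor holds one share if $\theta>nt_1$, and at least two shares otherwise. So the stock is dominated, and Step 1 applies.

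\emph{Step 4: \eqref{C} holds, $\alpha_\infty=0$ and $s\le0$.} By \eqref{drift}, $q^*$ satisfies \eqref{neg}. Lemmas \ref{lnoexp} and \ref{lcont} give $P^*\lhd P$, so $P$ is bubble-free.

\emph{Step 5: \eqref{C} holds, $\alpha_\infty=0$ and $s>0$.} Take $H$ and $Z$ from Lemma \ref{lign}, and let $\theta$ be the first $i$ with $\sigma_i\ge Z\alpha$. By Lemma \ref{lreach} and $P\lhd P^*$, we have $p_1=\liminf P^*\{\theta\le nt_1\}>0$. Let $t=t_1+1+H/\nu$. The strong Markov property and Lemma \ref{lign} give $\liminf P^*\{V_N>K'\}\ge p_1/2$ for every $K'$. Now
\[
E(S_N-K)^+\ge P^*\{V_N>K'\}-KP\{V_N>K'\}.
\]
Letting $n\to\infty$ and then $K'\to\infty$ yields $b_P(t)\ge p_1/2$.

It remains to construct a bubble-free pricing measure in this case. The variables $1,\e_1,\e_1^2$ are linearly independent. So there are bounded functions $g$ and $h$ of $\e_1$ with
\[
Eg=Eg\e_1=0,\qquad Eg\e_1^2=-s,\qquad Eh=0,\qquad Eh\e_1=1 .
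\]
For small $\sigma>0$, put $a(\sigma)=-E[ge^{\sigma\e_1}]/E[he^{\sigma\e_1}]$, which is $O(\sigma)$. Define
\[
\tilde q=1+\sigma\big(g+a(\sigma)h\big)\quad\text{for }\sigma\le\sigma_*,\qquad\tilde q=1\quad\text{for }\sigma>\sigma_*,
\]
where $\sigma_*$ is so small that $1/2\le\tilde q\le2$. Then $E\tilde q=E\tilde qq^*=1$ and $|\tilde q-1|\le C\sigma$. Together with
\[
(\tilde qq^*-1)^2\le2(q^*)^2(\tilde q-1)^2+2(q^*-1)^2,
\]
this shows that $\tilde q$ and $\tilde qq^*$ are tilts. The price is a martingale under $Q=P^{\tilde q}$, and $Q^*=P^{\tilde qq^*}$.

Since $Eg\zeta_1=-s$, we have $E\tilde q\zeta_1=-s\sigma+O(\sigma^2)$ and $E\tilde qq^*\zeta_1=(s_n-s)\sigma+O(\sigma^2)$. So both tilts satisfy \eqref{neg}. By Lemmas \ref{lnoexp} and \ref{lcont}, $Q$ and $Q^*$ are both mutually contiguous with $P$. Hence $Q$ is a bubble-free pricing measure.

Steps 2--5 cover all cases. In Steps 2, 4 and 5 a bubble-free pricing measure exists, so by Step 1 the stock is not dominated.
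\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Here $\nu=\infty$, $x=0$ and $d=(\phi_\infty-1)/\alpha_\infty^2$. So \eqref{C} is equivalent to $\phi_\infty>1$, and Theorem \ref{main} gives everything except lognormality.

If $\phi_\infty\le1$, then Lemma \ref{ldet} gives $V_N-\bar V_n\toP0$ and $\max_{i\le N}\sigma_i\toP0$. Hence $\sum_{i\le N}\sigma_i^4\toP0$ and $\sum_{i\le N}\psi(\sigma_i)=V_N/2+o_P(1)$. Along any subsequence with $\bar V_n\to\bar V$, the martingale central limit theorem shows that $\log S_N$ is asymptotically normal with mean $-\bar V/2$ and variance $\bar V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsize}]
Now $\psi(\sigma)=\sigma^2/2$. Let $S$ and $S'$ be built from the same innovations and from predictable volatilities $\sigma_i,\sigma_i'\ge0$. Since $(\sigma_i-\sigma_i')^2\le|\sigma_i^2-\sigma_i'^2|$, inequality \eqref{kol} gives, for $0<\eta<1$,
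\begin{equation}\label{stab}
P\Big\{|\log S_N-\log S_N'|>2\eta^{1/3},\ \sum_{i\le N}|\sigma_i^2-\sigma_i'^2|\le\eta\Big\}\le\eta^{1/3}.
\end{equation}
Also, $S_k^{1/2}e^{V_k/8}$ is a martingale with mean one, so
\begin{equation}\label{crash}
P\{S_N>\eta,\ V_N>K\}\le\eta^{-1/2}e^{-K/8}.
\end{equation}

(i) On an enlarged space, let $\bar Y_{i+1}=1+A_i\bar Y_i$ be the stationary solution, with $\bar Y_1$ independent of $\e_1,\e_2,\dots$. We use three results from \citet[Sections 2--4]{ms}:
\begin{itemize}
\item $u^\kappa P\{\bar Y_1>u\}$ has a positive finite limit as $u\to\infty$;
\item $N^{-1/\kappa}\max_{i\le N}\bar Y_i$ has a Fr\'echet limit law;
\item the point process with points $N^{-1/(2\kappa)}(\bar Y_i^{1/2},\bar Y_i^{1/2}\e_i)$, $i\le N$, converges in distribution, in the vague topology on $\overline{\mathbb R}^2\setminus\{0\}$, to a point process with no points at infinity.
\end{itemize}
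Put $\bar\sigma_i^2=\omega\bar Y_i\ge\sigma_i^2$. Since $\gamma<0$, the series $\sum_k\Pi_k$ converges almost surely, and $\sum_i(\bar\sigma_i^2-\sigma_i^2)=O_P(\omega)$. By \eqref{stab}, we may work with $\bar\sigma_i$. The tail estimate gives, for all $u>0$,
\begin{equation}\label{tail}
NP\{\bar\sigma_1^2>u\}\le Ctu^{-\kappa},\qquad NE[\bar\sigma_1^2;\ \bar\sigma_1^2\le u]\le Ctu^{1-\kappa}.
\end{equation}
Hence $P\{V_N>K\}\le CtK^{-\kappa}$. Together with the Fr\'echet limit, this verifies Assumption \ref{a3}.

Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ on $[0,u/2]$ and to $1$ on $[u,\infty)$. By the point process limit,
\[
\sum_{i\le N}\chi(\bar\sigma_i^2)\big(\bar\sigma_i\e_i-\bar\sigma_i^2/2\big)
\]
converges in distribution. By \eqref{tail} and the orthogonality of martingale differences, the same sum with $1-\chi$ has an $L^1$ norm that tends to zero as $u\to0$, uniformly in $n$. The laws of $\log S_N$ thus form a Cauchy sequence in the Prokhorov metric. Call the limit $\mathcal L(t)$.

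Restarting the recursion from $\omega$ at time $N+1$ changes the later variances by $O_P(\omega)$ in total. By \eqref{stab}, the increments of $\log S_{\lfloor nt\rfloor}$ are therefore asymptotically independent and stationary. So $f(t)=Ee^{\mathcal L(t)}$ satisfies $f(t+u)=f(t)f(u)$, and $0<f\le1$ by Fatou's lemma. It follows that $f(t)=e^{-\varrho t}$ with $0\le\varrho<\infty$. Since $b_P(t)=1-f(t)$, Theorem \ref{fixed} gives $\varrho>0$.

(ii) Let $\Gamma_k=\log\Pi_k$. By \eqref{sol}, $V_N=\omega\sum_{0\le j\le k<N}\exp(\Gamma_k-\Gamma_j)$, so
\[
\log V_N=-\sqrt n+\max_{0\le j\le k<N}(\Gamma_k-\Gamma_j)+O(\log n).
\]
By Donsker's theorem and L\'evy's identity for the reflected Wiener process, $n^{-1/2}\log V_N$ converges in distribution to $\varsigma\sup_{u\le t}|W(u)|-1$. This limit has no atom at zero. By \eqref{stab} with $\sigma_i'=0$, and by \eqref{crash}, we obtain $S_N-1\{V_N<1\}\toP0$. The formula follows.

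(iii) Let $\sigma_i^\circ$ and $S_k^\circ$ refer to the model without the episode. Then $E(\sigma_i^\circ)^2\le C/n$, and $S_N^\circ$ is uniformly integrable by Theorem \ref{fixed}. Put $\Gamma_j=\sum_{i=k^*+1}^{k^*+j}\log A_i$. For $0\le j\le L$,
\[
n\sigma_{k^*+j+1}^2=e^{\Gamma_j}\Big(n\sigma_{k^*+1}^2+\sum_{l=1}^je^{-\Gamma_l}\Big).
\]
The bracket is at least $1$, and it is $O_P(1)$ uniformly in $j$ because $\gamma>0$. By time reversal, $\sum_{j\le L}e^{\Gamma_j-\Gamma_L}=O_P(1)$. After the episode, the difference between the two variances is multiplied at each step by an independent factor with mean $\alpha_0+\beta_0<1$. Therefore
\[
\sum_{i\le N}|\sigma_i^2-(\sigma_i^\circ)^2|\le O_P(1)\,e^{\Gamma_L}/n+o_P(1),\qquad V_N\ge e^{\Gamma_L}/n .
\]
By the central limit theorem, $|\Gamma_L-\log n|\toP\infty$, and the event $B_n=\{\Gamma_L\le\log n\}$ has probability tending to $1-\Phi(z)$. So \eqref{stab} and \eqref{crash} give $S_N=S_N^\circ1_{B_n}+o_P(1)$.

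Finally, set $\sigma_i^\circ$ to zero during the episode and restart its square from $\omega$ afterwards. This changes the variances by $O(L/n)$ in total expectation. By \eqref{stab}, $S_N^\circ$ is thus within $o_P(1)$ of a variable that is independent of $B_n$. Hence
\[
E\min(S_N,K)=(1-\Phi(z))E\min(S_N^\circ,K)+o(1),
\]
and uniform integrability of $S_N^\circ$ gives $b_P(t)=\Phi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mon}]
Lemma \ref{ldet}, applied to the model without the change, gives $\max_{i\le k^*+1}\sigma_i\toP0$. The compensator of $\sum_{i\le k^*}y_i^4$ is at most $CV_{k^*}\max_{i\le k^*}\sigma_i^2\toP0$. By stopping, the sum itself tends to zero in probability. So $P\{\tau(\eta)\le k^*\}\to0$.

Choose $M>1$ with $P\{\e_1\le-1/M\}>0$. Let $\theta_1<\theta_2<\cdots$ be the successive times $i>k^*$ with $\sigma_i\ge M\eta$. They are finite by Lemma \ref{lhit}. They are also predictable, so the $\e_{\theta_j}$ are independent copies of $\e_1$. Since $\psi\ge0$, the log return at time $\theta_j$ is at most $-\eta$ if $\e_{\theta_j}\le-1/M$. Thus $\tau(\eta)\le\theta_J$, where $J$ has a geometric law that depends on neither $n$ nor $\eta$.

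For the last claim we may assume that $\omega_{A,n}\le\eta^2$ and $\sigma_{k^*+1}\le\eta$. We show by induction that, for each $j$, $(V_{\theta_j}-V_{k^*})/\eta^2$ is tight, uniformly in $n$ and $\eta$. For $j=1$ this is Lemma \ref{lhit} with $\ell=M^2\eta^2$. If it holds for $j$, then $\sigma_{\theta_j+1}^2/\eta^2\le1+A_{\theta_j}\sigma_{\theta_j}^2/\eta^2$ is uniformly tight. Either $\theta_{j+1}=\theta_j+1$, or Lemma \ref{lhit} applies again from time $\theta_j+1$. In both cases the claim holds for $j+1$.

It follows that $(V_{\theta_J}-V_{k^*})/\eta^2$ is uniformly tight. If it is at most $K'$ and $\eta\le1$, then $\sum_{k^*<i\le\theta_J}\psi(\sigma_i)\le C_{K'}\eta$. By \eqref{kol}, the probability that it is at most $K'$ while a partial sum of the $y_i$ over $(k^*,\theta_J]$ exceeds $K\eta/2$ in absolute value is at most $4K'/K^2$. Let $K\to\infty$ and then $K'\to\infty$.
\end{proof}

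\end{document}
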